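# Three indices out of four: measuring the lack of fit of a regression without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lavergne and Patilea check a regression on $q$ regressors by averaging, over all linear indices, the squared conditional expectation of the residual given one index. We determine how accurately such averages can be estimated when $k<q$ indices are used at a time and the square is replaced by any $C^4$ function of density-weighted conditional expectations. The dimension is fixed, and the variables and the design density are bounded. With $s\ge 0$ derivatives, we obtain the rate $n^{-1/2}+n^{-(4s+2(q-k))/(4s+q)}$, up to a logarithmic factor in the second term when $s=0$. A matching lower bound holds for a family of lack-of-fit measures that includes theirs. The threshold for root-$n$ estimation is thus $s+q-k=q/4$, so each index left out is worth one derivative. For $k<3q/4$, efficient estimation and uniformly valid confidence intervals need no smoothness at all, although no single term of the average then has a uniformly consistent estimator.

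Keywords: Dimensionality, Integral functionals, Minimax rates, Model validation.

AMS classification: Primary 62G10; Secondary 62G08, 62G20.

## 1 Introduction

A regression check that does not reject leaves open how wrong the model may be. To accept a model with confidence, one needs an upper confidence bound on its lack of fit, as Dette and Munk (1998) have argued. The usual measures of lack of fit, such as the one behind the test of Zheng (1996), are integral functionals of a function of all $q$ regressors. The theory of such functionals was built, partly in one dimension, by Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996), and Kerkyacharian and Picard (1996). With $s$ derivatives the rate is $n^{-1/2}+n^{-4s/(4s+q)}$, so root-$n$ inference on twenty regressors requires five derivatives. Without smoothness no uniformly consistent estimator exists, see Ritov and Bickel (1990).

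Bierens (1982), Zhu and Li (1998), Escanciano (2006), and Lavergne and Patilea (2006) work with linear indices instead. The last authors replace the conditional expectation given all regressors by all conditional expectations given one index, and estimate their integral in one step. Their aim is a check that restricts the alternative in no way and does not suffer from the number of regressors. Their power analysis fixes the direction of the alternative. It does not say what averaging achieves uniformly over alternatives, or how far beyond one index the principle can go.

Our goal is to answer these two questions. Let $W=(1,X')'$ with $X\in\mathbb R^q$, let $\theta_0$ be the population least-squares coefficient of $Y$ on $W$, and let $U=Y-W'\theta_0$. Let $B$ be uniformly distributed on the $q\times k$ matrices with orthonormal columns, and let $f_B$ be the density of $B'X$. For a positive $C^4$ weight $\omega$, put

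$$\Delta=\int \mathbb E\left[\mathbb E^2(U\mid B'X)\,f_B(B'X)\,\omega\{f_B(B'X)\}\right]dB. \tag{1.1}$$

The linear model is correct if and only if $\Delta=0$. With $\omega=1$, this is the criterion of Lavergne and Patilea for $k=1$ and that of Zheng for $k=q$. With $\omega(y)=1/(y+\epsilon)$ for $y\ge0$ and bounded variables, it is within $O(\epsilon)$ of the residual variance explained on average by $k$ indices.

We treat $\Delta$ as one instance of a general $C^4$ integral functional of the $k$-index regressions. Throughout, $q$ is fixed and the variables and the design density are bounded. For $k<q$ and Hölder smoothness $s\ge0$, we estimate every such functional at the rate $n^{-1/2}+r_n$, where

$$r_n=n^{-\{4s+2(q-k)\}/(4s+q)}. \tag{1.2}$$

When $s=0$, a power of $\log n$ may multiply $r_n$. For $\Delta$, no estimator improves on $n^{-1/2}+r_n$. The classical threshold $s=q/4$ therefore becomes $s+q-k=q/4$. With twenty regressors, one can condition on fourteen indices and obtain root-$n$ confidence intervals that are uniformly valid over bounded, merely measurable regression functions and design densities.

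That projections smooth on average is classical in tomography (Natterer, 1986). Li and Zhu (2017) noted that averaging a kernel statistic over Gaussian directions produces inverse-distance weights. Given these facts, the quadratic case $\omega=1$ follows from familiar U-statistic calculations. Goldfeld, Greenewald, Nuradha and Reeves (2022) study a related nonquadratic average, the $k$-sliced mutual information, and obtain the parametric rate when the log density has $k+3$ bounded derivatives.

The difficulty lies in nonpolynomial functionals of rough functions. Like Birgé and Massart and Kerkyacharian and Picard, we expand to third order around a preliminary estimator, which must then be accurate in $L^4$. Averaging smooths in $L^2$, but a rough function can show at full size in a small set of projections, so a smoother's bias is too large in $L^4$. Our main device overcomes this. We color small cubes of the regressor space at random, and fit a function supported on one color to the observations of the other color. We recover the square of the projections first, and their sign afterwards.

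Section 2.1 gives the geometric lemma, and Section 2.2 constructs the estimator. Sections 2.3 and 2.4 state the upper and lower bounds. Section 3 applies them to validating and testing a linear regression. The remaining proofs are in the Appendix.

## 2 Methods and results

### 2.1 The effect of averaging over indices

Put $d=q-k$. We assume $1\le k<q$ unless stated otherwise. We identify $\pi=(B,t)$, $t\in\mathbb R^k$, with the $d$-dimensional plane $\{x:B'x=t\}$, and write $d\pi=dB\,dt$. Norms of functions of $\pi$ refer to this measure. Let

$$Rh(\pi)=\int_\pi h,\qquad R^*w(x)=\int w(B,B'x)\,dB,$$

so that $\int w\,Rh\,d\pi=\int h\,R^*w\,dx$.

Consider $(X,Z)\in\mathbb R^q\times\mathbb R^p$, where $X$ has density $f$. Put $g(x)=\mathbb E(Z\mid X=x)f(x)$ and $F=Rg$. Then $F(B,t)=\mathbb E(Z\mid B'X=t)f_B(t)$. Our target is

$$T=\int\Phi\{F(\pi)\}\,d\pi. \tag{2.3}$$

The choice $Z=(1,U)'$ and $\Phi(y)=y_2^2\,\omega(y_1)$ gives $\Delta$.

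For $N\ge1$ and a fixed large $C_0$, let $\chi_{x,N}(\pi)=N^k\,\mathbb I\{\|B'x-t\|\le C_0/N\}$. Let $\chi_{x,\infty}\,d\pi$ denote the law of $(B,B'x)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Lemma 2.1** *(i) If $h$ is bounded with bounded support and has Fourier transform $\mathcal Fh$, then*
$$\|Rh\|_2^2=c_{k,q}\int|\mathcal Fh(\nu)|^2\,\|\nu\|^{-d}\,d\nu .$$

*(ii) For $1\le N\le\infty$, $\rho>0$ and $z\in\mathbb R^q$,*
$$\int\chi_{x,N}\,d\pi\le C,\qquad \int_{\|x-z\|\le\rho}\chi_{x,N}\,dx\le C\rho^d. \tag{2.4}$$
*For $N=\infty$, the second bound is an inequality between measures in $\pi$. For finite $N$ and $\rho\ge1/N$, it also holds with the integral replaced by $N^{-q}$ times the sum over $x\in N^{-1}\mathbb Z^q$.*

*(iii) For finite $N$ and $N\le N'\le\infty$,*
$$\int\chi_{x,N}\,\chi_{y,N'}\,d\pi\le C\min\left(N,\|x-y\|^{-1}\right)^k. \tag{2.5}$$

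**Proof.** (i) The Fourier transform of $Rh(B,\cdot)$ at $u$ is $\mathcal Fh(Bu)$, and $Bu$ is uniform on the sphere of radius $\|u\|$. Apply Plancherel's formula, then polar coordinates in $\mathbb R^k$ and in $\mathbb R^q$.

(ii) The first bound follows by integrating in $t$. The points of a ball of radius $\rho$ that lie within $C_0/N$ of a $d$-plane have volume at most $C\rho^dN^{-k}$. For the sum, surround each lattice point by a cube of side $1/N$.

(iii) The integral in $t$ is at most $CN^k\,\mathbb I\{\|B'(x-y)\|\le2C_0/N\}$. For a unit vector $e$, $\|B'e\|^2$ has the Beta$(k/2,d/2)$ law, so $\mathbb P(\|B'e\|\le\epsilon)\le C\epsilon^k$. ■

Part (i) shows that $\Delta=0$ characterizes a correct model. It also shows why a large $k$ is desirable: a departure at frequency $\nu$ is discounted by $\|\nu\|^{-(q-k)}$.

For a bounded kernel with compact support and bandwidth $h$, Part (iii) bounds the pairwise weight of Lavergne and Patilea by $C\min(1/h,1/\|x-y\|)$. Its second moment is therefore $o(1/h)$ once $q\ge2$, contrary to Lemma 3.2(ii) of their 2006 version. We use neither that lemma nor the normal limit derived from it.

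### 2.2 The estimator

The construction uses the smoothness $s\ge0$ and the bound $M$ of Assumption D below, under which $X$ lies in the unit ball. We ignore the rounding of subsample sizes, and all minimizers are chosen measurably.

Fix an orthonormal tensor basis of compactly supported $C^1$ wavelets with more than $s+q$ vanishing moments (Daubechies, 1992). For $N$ a power of 2, let $S_N$ be the projection on the scaling functions at resolution $1/N$. Its kernel satisfies $|S_N(x,y)|\le CN^q\,\mathbb I\{\|x-y\|\le C/N\}$. Let $\bar N$ be the largest power of 16 not exceeding $n^{2/(4s+q)}$.

**The preliminary estimator of $F$.** We work one coordinate at a time, so let $Z$ be scalar. We estimate $RS_1g$ using empirical coefficients, and we estimate $R(g-S_{\bar N}g)$ by zero. Each level $N<\bar N$ and each of the $2^q-1$ mother wavelets $\psi$ is then treated separately.

Write $\psi_\lambda=\psi\{N(\cdot-\lambda)\}$, and let $\Lambda$ contain the $\lambda\in N^{-1}\mathbb Z^q$ for which the support of $\psi_\lambda$ meets the unit ball. Put

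$$Ah=\sum_{\lambda\in\Lambda}h_\lambda R\psi_\lambda,\qquad \tau=N^{-s},\qquad m=n\tau^2,\qquad b=Nm^{-2/q}.$$

The vector $\zeta_i=\{N^qZ_i\psi_\lambda(X_i)\}_{\lambda\in\Lambda}$ has mean $\gamma$, the vector of coefficients of $g$, and $\|\gamma\|_\infty\le C_1\tau$ for a known $C_1$. The component of $F$ to be estimated is $A\gamma$. Let $\bar\zeta_0,\dots,\bar\zeta_3$ be the averages of the $\zeta_i$ over four disjoint subsamples of equal size.

Call the level *fine* if $k>d$ and $N^q>m$. At a fine level, tile $\mathbb R^q$ by cubes of side $b$, and divide the cubes into $2^q$ classes according to the parities of their coordinates. We treat the part of $\Lambda$ in each class separately, and call it $\Lambda$ again. Points of $\Lambda$ in different cubes are then at least $b$ apart.

*Step 1 (centering).* Let $\tilde\gamma$ minimize $\|A(h-\bar\zeta_0)\|_\infty$ subject to $\|h\|_\infty\le C_1\tau$. If the level is not fine, return $A\tilde\gamma$.

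*Step 2 (the square).* Give each cube an independent fair sign. This splits $\Lambda$ into $\Lambda_+$ and $\Lambda_-$. Put
$$\hat u_j=A\{(\bar\zeta_j-\tilde\gamma)\mathbb I_{\Lambda_+}\},\qquad j=1,2,3.$$
Let $\mathcal H$ be the set of vectors supported on $\Lambda_-$ with $\|h\|_\infty\le2C_1\tau$. Let $\hat h$ minimize
$$\int\left\{(Ah)^4-2\hat u_1\hat u_2(Ah)^2\right\}d\pi$$
over $\mathcal H$, and put $\hat w=(A\hat h)^2$.

*Step 3 (the sign).* Let $\check h$ minimize
$$\|(Ah)^2-\hat w\|_2^2+\int\hat w\left\{(Ah)^2-2\hat u_3\,Ah\right\}d\pi$$
over $\mathcal H$, and return $A\tilde\gamma+2A\check h$.

We add all the components and project the result, for each $\pi$, on a fixed ball that contains the range of $F$. We set it to zero for $\|t\|>1$. This defines $\hat F$.

**The estimator of $T$.** Compute $\hat F$ from half of the sample. For $\|t\|\le1$, let $\Psi_\pi$ be the cubic Taylor polynomial of $\Phi$ at $\hat F(\pi)$, and let $\Psi_\pi=0$ otherwise. We estimate $\int\Psi_\pi\{F(\pi)\}d\pi$ from the other half.

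This integral is a known constant plus a sum of terms $Q(g,\dots,g)$, where

$$Q(h_1,\dots,h_j)=\int w(\pi)\int_{\pi^j}\prod_{l\le j}h_l(y_l)\,dy\,d\pi,\qquad j\le3, \tag{2.6}$$

and $w$ is bounded and known. When $p>1$, each argument carries its own coordinate of $g$ and $Z$, which we suppress. One argument may be a Dirac mass $\delta_x$. This means that $y_l=x$ and that $\pi$ is integrated against $\chi_{x,\infty}$.

Split the identity into four bands,

$$D_0=S_{\bar N^{1/2}},\quad D_1=S_{\bar N^{3/4}}-S_{\bar N^{1/2}},\quad D_2=S_{\bar N}-S_{\bar N^{3/4}},\quad D_3=I-S_{\bar N}.$$

For $a\in\{0,1,2,3\}^j$, define $Q_a$ by the first of these rules that applies.

1. If at least two entries of $a$ equal 3, then $Q_a=0$.
2. If $j=3$, all entries are at least 1, and at least two are at least 2, then $Q_a$ is (2.6) with the inner integral restricted to $\operatorname{diam}(y_1,y_2,y_3)>C_2\bar N^{-1/2}$. Here $C_2$ is a large constant.
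3. Otherwise $Q_a=Q$.

We estimate $Q(g,\dots,g)$ by the U-statistic with kernel $Z_1\cdots Z_j\,K(X_1,\dots,X_j)$, where

$$K(x_1,\dots,x_j)=\sum_aQ_a(D_{a_1}\delta_{x_1},\dots,D_{a_j}\delta_{x_j}). \tag{2.7}$$

The use of several resolutions in a cubic term goes back to Kerkyacharian and Picard (1996). Finally, we exchange the two halves of the sample and average the two estimates. This defines $\hat T$.

### 2.3 Asymptotic analysis

**Assumption D** *(a) The $(X_i,Z_i)$, $i\le n$, are independent copies of $(X,Z)$. (b) $X$ lies in the unit ball and has a density $f\le M$, and $\|Z\|\le M$. (c) If $s>0$, each coordinate of $g$ has Hölder norm of order $s$ on $\mathbb R^q$ at most $M$.*

**Assumption F** *$\Phi:\mathbb R^p\to\mathbb R$ is four times continuously differentiable and $\Phi(0)=0$.*

Let $\mathcal P_s$ be the set of laws satisfying Assumption D. The class $\mathcal P_0$ imposes no continuity and no lower bound on $f$. From now on, constants depend only on $q,k,p,s,M$, the wavelets, and $\Phi$ or $\omega$. The symbol $L_n$ denotes a factor $C(\log n)^C$ that may change from line to line.

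**Theorem 2.2** *Under Assumption D,*
$$\sup_{\mathcal P_s}\ \mathbb E\|\hat F-F\|_4^4\le L_n\left\{n^{-(4s+2d)/(2s+q)}+n^{-1}\right\}.$$

This controls the Taylor remainder and leads to the main result.

**Theorem 2.3** *Let $\varphi(x,z)=z'R^*[\nabla\Phi(F)](x)$. Under Assumptions D and F,*
$$\sup_{\mathcal P_s}\ \mathbb E\left|\hat T-T-\frac1n\sum_{i=1}^n\{\varphi(X_i,Z_i)-\mathbb E\varphi\}\right|\le C\left(\ell_nr_n+n^{-1/2-c}\right).$$
*Here $\ell_n=1$ if $s>0$ or if $\Phi$ is a polynomial of degree at most three, and $\ell_n$ is a power of $\log n$ otherwise. In particular,*
$$\sup_{\mathcal P_s}\ \mathbb E|\hat T-T|\le C(n^{-1/2}+\ell_nr_n),$$
*and $\hat T$ is uniformly asymptotically linear whenever $s+q-k>q/4$.*

Along a path $dP_\epsilon=(1+\epsilon e)\,dP$ with $e$ bounded and centered, the derivative of $T$ at zero is $\mathbb E(\varphi e)$. Hence $\operatorname{Var}\varphi$ is the efficiency bound in the model that assumes only boundedness. The estimator built with $s=0$ attains it whenever $k<3q/4$.

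### 2.4 Lower bounds

Let $\mathcal R_s$ be the set of laws of $(X,Y)$ for which Assumption D holds with $Z=(1,X',Y)'$.

**Theorem 2.4** *Let $1\le k\le q$ and $s\ge0$, let $\omega$ be positive and continuous, and let $M$ and $n$ be large enough.*

*(i) Every estimator $\tilde\Delta$ satisfies $\sup_{\mathcal R_s}\mathbb E|\tilde\Delta-\Delta|\ge c(n^{-1/2}+r_n)$.*

*(ii) For each $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. For every test of $\Delta=0$ against $\Delta\ge c_\alpha(n^{-1}+r_n)$ in $\mathcal R_s$, the two maximal error probabilities add up to at least $1-\alpha$.*

*(iii) For any fixed $B$, the integrand in (1.1) has no estimator that is uniformly consistent over $\mathcal R_0$.*

The proof uses only laws with $\theta_0=0$, on which $\Delta$ is exactly of the form (2.3) with $Z=(1,Y)'$. The exponent in Theorem 2.3 is therefore sharp for every $s$ and $k<q$. Part (iii) shows that, when $s=0$, it is the averaging that makes estimation possible.

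## 3 Applications

### 3.1 Validating and testing a linear regression

Define $\Delta(\theta)$ by (1.1) with $Y-W'\theta$ in place of $U$. This is a quadratic polynomial in $\theta$. Its coefficients are functionals (2.3) with $Z=(1,X',Y)'$ and $\Phi(y)=y_iy_j\,\omega(y_1)$. Estimate them as in Section 2.2. Let $\hat\theta$ be the least-squares estimator, projected on a fixed ball that contains all possible $\theta_0$ well inside it. Let $\hat\Delta$ be the estimated polynomial evaluated at $\hat\theta$.

Write $F_1(B,t)=f_B(t)$ and $F_U(B,t)=\mathbb E(U\mid B'X=t)f_B(t)$. Put

$$\varphi_\Delta=2U\,R^*[F_U\,\omega(F_1)](X)+R^*[F_U^2\,\omega'(F_1)](X)+\nabla\Delta(\theta_0)'\,(\mathbb EWW')^{-1}WU .$$

Let $\hat\sigma^2$ be the sample variance of the plug-in version of $\varphi_\Delta$, with $\hat F$ always taken from the other half of the sample. Let $z_{1-\alpha/2}$ be the standard normal quantile.

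**Corollary 3.1** *Let $k<q$ and let $\omega$ be positive and $C^4$. Then $\sup_{\mathcal R_s}\mathbb E|\hat\Delta-\Delta|\le C(n^{-1/2}+\ell_nr_n)$. If $s+q-k>q/4$, then also*
$$\liminf_{n\to\infty}\ \inf_{\mathcal R_s}\ \mathbb P\left\{|\hat\Delta-\Delta|\le\frac{z_{1-\alpha/2}\,\hat\sigma+1/\log n}{\sqrt n}\right\}\ge1-\alpha .$$

One may thus declare the model adequate when the upper end of this interval is below a chosen tolerance. The term $1/\log n$ preserves coverage near a correct model, where $\varphi_\Delta$ degenerates.

Testing exact fit has a different threshold, which does not depend on $s$. Let $\delta_n$ equal $1/n$ if $k<q/2$, $\sqrt{\log n}/n$ if $k=q/2$, and $r_n$ if $k>q/2$.

**Proposition 3.2** *Let $k<q$ and let $\omega$ be positive and continuous. For each $\alpha\in(0,1)$ there are $C_\alpha$ and a test of $\Delta=0$ against $\Delta\ge C_\alpha\delta_n$ in $\mathcal R_s$ whose two maximal error probabilities add up to at most $\alpha$.*

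By Theorem 2.4(ii), this rate is optimal, except possibly for the factor $\sqrt{\log n}$ when $k=q/2$.

### 3.2 Practical considerations

No preliminary estimator is needed to compute $\hat\Delta$ when $\omega=1$. In general, Step 1 is a convex problem. Steps 2 and 3 are not, and we make no claim about their computing time. They can be omitted when $k<2q/3$, which covers one index for every $q\ge2$. Indeed, the proof of Theorem 2.2 bounds the fourth-power risk of Step 1 at level $N$ by
$$L_n\min(1,N^k/n)\,N^{-d}\le L_n\left(n^{-1}+n^{-d/k}\right),$$
and this is then $O(n^{-1/2-c})$.

Qualitative information can be included by restricting $B$ to a measurable set. Theorem 2.3 still holds, with the same restriction in $R^*$, because $w$ in (2.6) may be any bounded function.

Three limits should be kept in mind. The constants depend on $q$, so nothing is claimed for a growing dimension. The unweighted criterion $\omega(y)=1/y$ of Zhu and Li (1998) violates Assumption F. Finally, we do not know whether the factor $\ell_n$ is needed when $s=0$ and $k\ge3q/4$.

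## Appendix

We first prove three lemmas. For $h\in\mathbb R^\Lambda$, write $\|h\|^2=N^{-q}\sum h_\lambda^2$. Write $\chi_\lambda=\chi_{\lambda,N}$, so that $|R\psi_\lambda|\le CN^{-q}\chi_\lambda$. By Jensen's inequality and (2.4), $R^*$ is bounded from $L^2(d\pi)$ to $L^2$ of any fixed ball.

**Lemma A.1** *Under Assumption D:*

*(i) $\|Ah\|_\infty\le C\|h\|_\infty$ and $\|Ah\|_2^2\le CN^{-d}\|h\|^2$.*

*(ii) $\|\gamma\|_\infty\le C_1N^{-s}$, $\|g-S_Ng\|_\infty\le CN^{-s}$, and $\|R(g-S_Ng)\|_2^2\le CN^{-2s-d}$.*

*(iii) For $N<\bar N$, a fixed $S\subset\Lambda$, and $\xi=A\{(\bar\zeta_j-\gamma)\mathbb I_S\}$,*
$$\left(\mathbb E\|\xi\|_\infty^4\right)^{1/4}\le L_n\left\{(N^k/n)^{1/2}+N^k/n\right\}.$$

**Proof.** (i) The first bound follows from the lattice form of (2.4). The Fourier transform of $\sum h_\lambda\psi_\lambda$ is $N^{-q}\mathcal F\psi(\nu/N)$ times a $2\pi N$-periodic function. By Lemma 2.1(i), it is therefore enough to bound
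$$\sum_{l\in\mathbb Z^q}|\mathcal F\psi(\nu+2\pi l)|^2\,\|\nu+2\pi l\|^{-d}$$
uniformly over $\nu\in[-\pi,\pi]^q$. The term $l=0$ is bounded because of the vanishing moments. The other terms have a bounded sum because the translates of $\psi$ are orthonormal.

(ii) The first two bounds are the standard wavelet bounds for Hölder functions. For $s=0$ they follow from the boundedness of $g$ and the bound on the kernel of $S_N$. The third follows from (i) by adding $L^2$ norms over the levels $N,2N,4N,\dots$

(iii) Put $a_i=A(\zeta_i\mathbb I_S)$. Then
$$|a_i|\le C\sum_{\lambda\in S:\ \psi_\lambda(X_i)\ne0}\chi_\lambda,\qquad \mathbb E|a_i(\pi)|\le CN^{-q}\sum_\lambda\chi_\lambda(\pi)\le C, \tag{A.1}$$
and the first sum has a bounded number of terms. Hence $|a_i|\le CN^k$ and $\mathbb Ea_i^2\le CN^k$.

These functions vanish outside a bounded set of $\pi$ and are Lipschitz with constant at most $n^C$. Bernstein's inequality and a union bound over a grid of polynomial size give the result. ■

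Now consider a fine level, so that $k>d$ and $m<N^q\le m^2$. Put
$$\Gamma=b^{d-k},\qquad \eta=\tau^2m^{-2d/q}=\tau^2b^dN^{-d}.$$
We have $1/N\le m^{-1/q}\le b\le1$. Direct substitution gives

$$\Gamma/n\le\eta\le N^{-d},\qquad \Gamma N^{k-d}/n^2=\eta^2,\qquad \tau^2b^d\le N^k/n. \tag{A.2}$$

Given the signs, equip the vectors supported on $\Lambda_-$ with the norm $\|\cdot\|$. On this space, let $\mathsf M(w)$ be the symmetric operator with quadratic form $\int w(Ah)^2d\pi$, and let $\|w\|_*$ be its spectral norm. The map $\mathsf M$ is linear and order preserving. By Lemma A.1(i),
$$\|w\|_*\le CN^{-d}\|w\|_\infty. \tag{A.3}$$

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). If the $G_i$ are independent centered symmetric $D\times D$ matrices with norms at most $\beta$, then
$$\mathbb E\Big\|\sum G_i\Big\|\le\Big\{2\Big\|\sum\mathbb EG_i^2\Big\|\log(2D)\Big\}^{1/2}+\frac\beta3\log(2D).$$

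**Lemma A.2** *At a fine level, fix the signs and let $a_i=A(\zeta_i\mathbb I_{\Lambda_+})$. Let $\xi$ be the average of $a_i-\mathbb Ea_i$, or of $|a_i|-\mathbb E|a_i|$, over one subsample. For any fixed bounded $w$:*

*(i) $\mathbb E\|w\xi\|_*\le L_n\left\{(\Gamma\|w^2\|_*/n)^{1/2}+\Gamma\|w\|_\infty/n\right\}$.*

*(ii) $\mathbb E\sup_h\left(\int w\,\xi\,Ah\,d\pi\right)^2\le C\Gamma\|w\|_2^2/n$, where $h$ ranges over the unit vectors supported on $\Lambda_-$.*

**Proof.** Let $\lambda\in\Lambda_+$ and let $h$ be supported on $\Lambda_-$. By the Cauchy–Schwarz inequality,
$$(Ah)^2\le C\Big\{N^{-q}\sum_{\mu\in\Lambda_-}\chi_\mu\|\mu-\lambda\|^{-k}\Big\}\Big\{N^{-q}\sum_{\mu\in\Lambda_-}\chi_\mu\|\mu-\lambda\|^{k}h_\mu^2\Big\}.$$
All the distances here are at least $b\ge1/N$. Splitting them into dyadic shells and using (2.4) and $k>d$, we see that the first factor is at most $Cb^{d-k}$ for every $\pi$. By (2.5), the integral of the second factor against $\chi_\lambda$ is at most $C\|h\|^2$. With (A.1), this gives
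$$\int|a_i|\,(Ah)^2\,d\pi\le C\Gamma\|h\|^2.$$
A second use of Cauchy–Schwarz shows that, for any bounded $v$,
$$\sup_{\|h\|\le1}\Big(\int v\,a_i\,Ah\,d\pi\Big)^2\le C\Gamma\int|a_i|\,v^2\,d\pi. \tag{A.4}$$
The same holds with $|a_i|$ in place of $a_i$ on the left.

For (ii), the supremum is the squared norm of an average of independent centered vectors in a Euclidean space. Take $v=w$ in (A.4) and use $\mathbb E|a_i|\le C$.

For (i), we have $\|\mathsf M(wa_i)\|\le C\Gamma\|w\|_\infty$. Taking $v=w\,Ah_0$ in (A.4), with $h_0$ arbitrary, gives
$$\mathsf M(wa_i)^2\preceq C\Gamma\,\mathsf M(w^2|a_i|).$$
Hence $\mathbb E\,\mathsf M(wa_i)^2\preceq C\Gamma\,\mathsf M(w^2)$. Centering does not increase this second moment, and the dimension is at most $CN^q\le Cn^2$. The matrix Bernstein inequality now gives (i). ■

**Lemma A.3** *Let $\Psi_\pi$ be a nonrandom polynomial of degree at most three, whose coefficients are measurable in $\pi$, bounded by $C$, and zero for $\|t\|>1$. Let $\hat T_\Psi$ be the estimator of $\int\Psi_\pi(F)\,d\pi$ given by (2.7) on $n$ observations. Put $\varphi_\Psi(x,z)=z'R^*[\nabla\Psi(F)](x)$. Under Assumption D,*
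$$\mathbb E\Big|\hat T_\Psi-\int\Psi_\pi(F)\,d\pi-\frac1n\sum_i\{\varphi_\Psi(X_i,Z_i)-\mathbb E\varphi_\Psi\}\Big|\le C\left(r_n+n^{-1/2-c}\right).$$

**Proof.** It is enough to treat one term (2.6). Write $N=\bar N$, so that $n^2\asymp N^{4s+q}$ and $r_n\asymp N^{-2s-d}$. We bound the bias and then each part of the Hoeffding decomposition.

*Bias.* The mean is $\sum_aQ_a(D_{a_1}g,\dots,D_{a_j}g)$. Each term removed by Rule 1 is at most $C\|RD_3g\|_2^2\le CN^{-2s-d}$. Rule 2 removes a part of $\pi^3$ whose measure, within the supports, is at most $C(N^{-1/2})^{2d}$. There, Lemma A.1(ii) bounds the integrand by $CN^{-s/2}N^{-3s/4}N^{-3s/4}$. The bias is thus $O(r_n)$.

*First order.* The first projection is obtained by putting $z\delta_x$ in one argument and $g$ in the others, and summing over the choice of argument. If every $Q_a$ were $Q$, the result would be exactly the corresponding term of $\varphi_\Psi$.

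A term removed by Rule 1 has $D_3g$ in one of the other arguments. It is therefore of the form $z\,D_lR^*v(x)$ with $\|v\|_2\le CN^{-d/2}$, and it has $L^2(P)$ norm $O(N^{-d/2})$. A part removed by Rule 2 is uniformly $O(N^{-d})$, since $D_l\delta_x$ has bounded total variation. The error is thus $O(n^{-1/2}N^{-d/2})$.

*Second order.* We have $R|S_{N'}(\cdot,x)|\le C\chi_{x,N'}$ for every $N'$. Hence each term of (2.7) is bounded by a constant times a finite sum of functions
$$H(x)=\int\prod_{l\le j}\chi_{x_l,N_l}\,d\pi,$$
in which at most one $N_l$ is infinite and the others are at most $N$.

For $j=3$, integrate out any one variable using (2.4). By (2.5), every two-variable projection of the kernel is then at most $C\min(N,\|x_1-x_2\|^{-1})^k$. The second-order part has variance at most $Cv_N/n^2$, where
$$v_N=1\ \text{ if }2k<q,\qquad v_N=1+\log N\ \text{ if }2k=q,\qquad v_N=N^{2k-q}\ \text{ if }2k>q. \tag{A.5}$$
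In the last case, $v_N/n^2\asymp r_n^2$.

*Third order.* Let $\rho=\operatorname{diam}(x_1,x_2,x_3)$, and label the points in $H$ so that $N_1\le N_2\le N_3$. One of $x_1,x_2$ is at least $\rho/2$ from $x_3$. Bounding the factor of the other by $N^k$ and using (2.5) gives $H\le CN^k\rho^{-k}$. We also have $H\le C(N_1N_2)^k$.

A term under Rule 3 has one entry equal to 0 or two entries at most 1. In both cases $N_1N_2\le N^{3/2}$. A term under Rule 2 vanishes when $\rho\le N^{-1/2}$, because every $D_l\delta_x$ is supported within $CN^{-1/2}$ of $x$ and $C_2$ is large. Therefore
$$|K|\le CN^k\max(\rho,N^{-1/2})^{-k}.$$

By (2.4), the integral of $|K|$ over the triples in the unit ball with diameter at most $\rho$ is $O(\rho^{2d})$. Summing over dyadic $\rho$ between $N^{-1/2}$ and 2 gives
$$\int K^2\le C(1+\log N)\left(N^k+N^{3k/2-d}\right).$$
The third-order part thus has variance at most
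$$C(1+\log N)\left(n^{-1}N^{-d}+N^{-6s-5d/2}\right)\le C\left(n^{-1-c}+r_n^2\right).$$
Adding the four bounds proves the lemma. ■

**Proof of Theorem 2.2.** Put $e_n=n^{-(4s+2d)/(2s+q)}$. There are $O(\log n)$ components, so it is enough to bound the fourth-power risk of each by $L_n(e_n+n^{-1})$. The final projection does not increase the error.

The component $RS_1g$ has risk $O(n^{-2})$. By Lemma A.1(ii), the ignored tail contributes at most $C\bar N^{-4s-d}$. This is $O(e_n)$, because
$$(8s+2d)(2s+q)-(4s+2d)(4s+q)=4sk\ge0.$$

*Step 1.* Fix a level and put $\vartheta=\gamma-\tilde\gamma$. Since $\gamma$ is feasible, $\|A\vartheta\|_\infty\le2\|A(\bar\zeta_0-\gamma)\|_\infty$. Also $\|\vartheta\|_\infty\le2C_1\tau$. Lemma A.1 gives
$$\mathbb E\|A\vartheta\|_\infty^4\le L_n\min(1,N^k/n)^2,\qquad \|A\vartheta\|_2^2\le C\tau^2N^{-d}. \tag{A.6}$$
The risk of Step 1 is therefore at most $L_n\min(1,N^k/n)N^{-d}$. If $k\le d$, this is at most $L_n/n$. If $N^q\le m$, then $N\le n^{1/(2s+q)}$, and the first bound in (A.6) gives a risk of at most $L_ne_n$.

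It remains to treat a fine level. We show that its risk is at most $L_n\tau^2\eta$. This is enough, since $\tau^2\eta=n^{-2d/q}N^{-4sk/q}$ is nonincreasing in $N$ and equals $e_n$ at $N=n^{1/(2s+q)}$.

*The two colors have nearly equal projections.* Put $u=A(\vartheta\mathbb I_{\Lambda_+})$ and $v=A(\vartheta\mathbb I_{\Lambda_-})$, and let $\vartheta^{(l)}$ be the restriction of $\vartheta$ to the $l$-th cube. Then
$$u+v=A\vartheta,\qquad u-v=\sum_l\pm A\vartheta^{(l)},$$
and the signs are independent of $\vartheta$.

Let $V=\sum_l(A\vartheta^{(l)})^2$. By (2.4), $|A\vartheta^{(l)}|\le C\tau b^d$ and $\sum_l|A\vartheta^{(l)}|\le C\tau$, so $V\le C\tau^2b^d$. By Lemma A.1(i), $\int V\,d\pi\le C\tau^2N^{-d}$. Averaging over the signs gives
$$\mathbb E\|u^2-v^2\|_2^2=\mathbb E\int(A\vartheta)^2V\,d\pi\le C\tau^2\eta,\qquad \mathbb E\|u-v\|_4^4\le3\,\mathbb E\int V^2d\pi\le C\tau^2\eta. \tag{A.7}$$

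Hoeffding's inequality on a grid of polynomial size gives $\mathbb E\|u-v\|_\infty^2\le L_n\tau^2b^d$. With (A.2), (A.6) and Lemma A.1(i), we obtain
$$\mathbb E\|u\|_\infty^2\le L_nN^k/n,\qquad \|u\|_\infty\le C,\qquad \mathbb E\|u\|_4^4\le L_n\tau^2N^{k-d}/n. \tag{A.8}$$

*Step 2.* Write $\hat u_j=u+\xi_j$. Given $\vartheta$ and the signs, the $\xi_j$ are independent and of the form in Lemma A.2. We claim that
$$\mathbb E\|\hat u_1\hat u_2-u^2\|_*=\mathbb E\|u\xi_1+u\xi_2+\xi_1\xi_2\|_*\le L_n\eta. \tag{A.9}$$

Apply Lemma A.2(i) with $w=u$. By (A.3), (A.8) and (A.2),
$$\mathbb E\|u\xi_j\|_*\le L_n\left\{(\Gamma N^{k-d}/n^2)^{1/2}+\Gamma/n\right\}\le L_n\eta.$$

For $\xi_1\xi_2$, apply the same lemma conditionally on $w=\xi_2$. By Lemma A.1(iii), the second term of its bound has mean at most
$$L_n(\Gamma/n+\Gamma N^k/n^2)\le L_n(\eta+\eta^2N^d)\le L_n\eta.$$
By (A.2), the first term also has mean at most $L_n\eta$, provided that
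$$\mathbb E\|\xi_2^2\|_*^{1/2}\le L_n(N^{k-d}/n)^{1/2}. \tag{A.10}$$

If $N^k\le n$, then (A.10) follows from (A.3) and Lemma A.1(iii). Suppose that $N^k>n$, and let $\xi^\circ$ be the average of $|a_i|-\mathbb E|a_i|$ over the subsample of $\xi_2$. By (A.1), $|\xi_2|\le C+\xi^\circ$, so
$$\|\xi_2^2\|_*\le\|\xi_2\|_\infty\left(CN^{-d}+\|\xi^\circ\|_*\right).$$
Lemma A.2(i) with $w=1$, together with $\Gamma/n\le N^{-d}$, gives $\mathbb E\|\xi^\circ\|_*\le L_nN^{-d}$. Also $\mathbb E\|\xi_2\|_\infty\le L_nN^k/n$. The Cauchy–Schwarz inequality yields (A.10), and hence (A.9).

Up to a term free of $h$, the criterion of Step 2 is
$$\|(Ah)^2-u^2\|_2^2-2\int(\hat u_1\hat u_2-u^2)(Ah)^2d\pi.$$
On $\mathcal H$ we have $\|h\|\le C\tau$. Comparing $\hat h$ with $\vartheta\mathbb I_{\Lambda_-}\in\mathcal H$ and using (A.7) and (A.9) gives
$$\mathbb E\|\hat w-u^2\|_2^2\le\mathbb E\|v^2-u^2\|_2^2+C\tau^2\,\mathbb E\|\hat u_1\hat u_2-u^2\|_*\le L_n\tau^2\eta. \tag{A.11}$$

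*Step 3.* Put
$$J(h)=\|(Ah)^2-\hat w\|_2^2+\int\hat w\,(Ah-u)^2d\pi.$$
Up to a term free of $h$, the criterion of Step 3 is $J(h)-2\int\hat w\,\xi_3\,Ah\,d\pi$. Therefore
$$J(\check h)\le J(\vartheta\mathbb I_{\Lambda_-})+4\Xi,\qquad \Xi=\sup_{h\in\mathcal H}\Big|\int\hat w\,\xi_3\,Ah\,d\pi\Big|.$$

The function $\hat w$ does not use the last subsample. Lemma A.2(ii), (A.8), (A.11) and (A.2) thus give
$$\mathbb E\,\Xi^2\le C\tau^2\frac\Gamma n\,\mathbb E\|\hat w\|_2^2\le L_n\tau^2\frac\Gamma n\Big(\tau^2\eta+\tau^2\frac{N^{k-d}}n\Big)\le L_n\tau^4\eta^2.$$

Next, we have the pointwise bound
$$\hat w(u-v)^2\le|\hat w-u^2|(u-v)^2+\tfrac12(u^2-v^2)^2+\tfrac12(u-v)^4.$$
With (A.7) and (A.11), this gives $\mathbb EJ(\vartheta\mathbb I_{\Lambda_-})\le L_n\tau^2\eta$. Hence $\mathbb EJ(\check h)\le L_n\tau^2\eta$.

Finally, put $y=A\check h$. Multiply the inequality
$$(y-u)^2\le4\hat w+2|y^2-\hat w|+2|u^2-\hat w|$$
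by $(y-u)^2$ and apply Young's inequality. This gives
$$(y-u)^4\le8\left\{\hat w(y-u)^2+(y^2-\hat w)^2+(u^2-\hat w)^2\right\},$$
so that $\mathbb E\|y-u\|_4^4\le L_n\tau^2\eta$. The error of the returned function is
$$A\tilde\gamma+2y-A\gamma=2(y-u)+(u-v),$$
and (A.7) completes the proof. ■

**Proof of Theorem 2.3.** Condition on $\hat F$. Since $F$ and $\hat F$ take values in a fixed ball, Lemma A.3 applies to the Taylor polynomial $\Psi$ on the other half of the sample. Moreover,
$$\Big|\int\Psi_\pi(F)\,d\pi-T\Big|\le C\|\hat F-F\|_4^4,\qquad \|\nabla\Psi(F)-\nabla\Phi(F)\|_2^2\le C\|\hat F-F\|_4^4.$$
By the second bound, the boundedness of $R^*$, and Theorem 2.2, replacing $\varphi_\Psi$ by $\varphi$ in the centered average costs $O(n^{-1/2-c})$ in mean.

The first bound has mean at most $L_n(e_n+n^{-1})$. If $s>0$, then $e_n/r_n$ tends to zero as a power of $n$, so $L_ne_n=O(r_n)$. If $s=0$, then $e_n=r_n$. If $\Phi$ is a polynomial of degree at most three, there is no Taylor remainder.

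Averaging over the two halves gives the expansion. The risk bound follows because $\varphi$ is uniformly bounded. The exponent in (1.2) exceeds $1/2$ exactly when $s+d>q/4$. ■

**Proof of Theorem 2.4.** We use the random-sign construction of Ingster (1993) and Birgé and Massart (1995). Fix a smooth density $f$, supported in the unit ball and equal to a constant $c_0>0$ on the ball of radius $1/2$. Fix a smooth nonzero function $\phi$, supported in the ball of radius $1/4$, with $\int\phi=0$ and $\int x\phi(x)\,dx=0$.

For $N=n^{2/(4s+q)}$, a small $\kappa>0$, and signs $\epsilon_\lambda$, put
$$h_\epsilon(x)=\kappa N^{-s}\sum_{\lambda\in N^{-1}\mathbb Z^q,\ \|\lambda\|\le1/4}\epsilon_\lambda\,\phi\{N(x-\lambda)\}.$$
Let $P_h$ be the law under which $X$ has density $f$, $Y\in\{-1,1\}$, and $\mathbb E(Y\mid X)=h(X)/c_0$. Then $P_0$ and all the $P_{h_\epsilon}$ belong to $\mathcal R_s$ and have $\theta_0=0$. Under $P_0$ we have $\Delta=0$.

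The bumps have disjoint supports, so $\|h_\epsilon\|_2^2\asymp\kappa^2N^{-2s}$ and $\|\nabla h_\epsilon\|_2\le CN\|h_\epsilon\|_2$. Apply Jensen's inequality to the convex map $t\mapsto t^{-d/2}$ in Lemma 2.1(i), which also holds for $d=0$. Under $P_{h_\epsilon}$ this gives
$$\Delta\ge c\|Rh_\epsilon\|_2^2\ge c\,\|h_\epsilon\|_2^{2+d}\,\|\nabla h_\epsilon\|_2^{-d}\ge c\kappa^2r_n.$$

Let $\epsilon$ and $\epsilon'$ be independent uniform sign vectors. The likelihood ratio of the uniform mixture of the $P_{h_\epsilon}^n$ with respect to $P_0^n$ has second moment
$$\mathbb E\Big(1+c_0^{-1}\int h_\epsilon h_{\epsilon'}\Big)^n\le\prod_\lambda\cosh\left(Cn\kappa^2N^{-2s-q}\right)\le\exp(C\kappa^4).$$
The total variation distance is thus as small as we wish for small $\kappa$. This gives the term $r_n$ in (i) and in (ii).

For the parametric terms, take $h=t\phi$ with $t$ small. Then $\Delta$ is a positive constant times $t^2$, and the Kullback divergence between samples with parameters $t$ and $t'$ is at most $Cn(t-t')^2$. For (ii), compare $0$ with $\kappa n^{-1/2}$. For (i), compare a fixed $t_0>0$ with $t_0+\kappa n^{-1/2}$.

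For (iii), use the random-sign construction with $s=0$ and $N=n^{2/k}$ in the $k$ variables $B'x$. Multiply it by a fixed nonnegative bump with small support in the other $d$ variables. The integrand at $B$ is then at least $c\kappa^2$, while the second moment of the likelihood ratio is again at most $\exp(C\kappa^4)$. ■

**Proof of Corollary 3.1.** Since $f\le M$ on the unit ball, the eigenvalues of $\mathbb EWW'$ are bounded away from zero uniformly. Thus $\mathbb E\|\hat\theta-\theta_0\|^2\le C/n$, and $\hat\theta$ has its usual linear expansion with a uniform $O_{\mathbb P}(1/n)$ remainder. The risk bound follows by applying Theorem 2.3 to each coefficient of $\Delta(\theta)$.

Let $s+d>q/4$ and $\sigma^2=\operatorname{Var}\varphi_\Delta$. The same theorem and the delta method give, uniformly,
$$\sqrt n(\hat\Delta-\Delta)=n^{-1/2}\sum_i(\varphi_{\Delta,i}-\mathbb E\varphi_\Delta)+O_{\mathbb P}(n^{-c}).$$
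Theorem 2.2 and the boundedness of $R^*$ give $\hat\sigma-\sigma=O_{\mathbb P}(n^{-c})$ uniformly.

The variable $\varphi_\Delta$ is uniformly bounded. Where $\sigma\ge(\log n)^{-2}$, the Berry–Esseen error is $O\{1/(\sigma\sqrt n)\}=o(1)$, which gives the coverage. Elsewhere, the normalized sum is $o_{\mathbb P}(1/\log n)$ by Chebyshev's inequality. ■

**Proof of Proposition 3.2.** Compute $\hat\theta$ from half of the sample. Put $N=\bar N$ and $g_\theta(x)=\mathbb E(Y-W'\theta\mid X=x)f(x)$. On the other half, let $\hat Q$ be the U-statistic with kernel
$$(Y_1-W_1'\hat\theta)(Y_2-W_2'\hat\theta)\int RS_N(\cdot,X_1)\,RS_N(\cdot,X_2)\,d\pi.$$
Given $\hat\theta$, its mean is $\mu=\|RS_Ng_{\hat\theta}\|_2^2$. By the boundedness of $R^*$ and (A.5), its variance is at most
$$C(\mu/n+v_N/n^2)\le C(\mu\delta_n+\delta_n^2).$$

If $\Delta=0$, then $g_{\theta_0}=0$ and $\mu\le C\|\hat\theta-\theta_0\|^2$, so $\hat Q=O_{\mathbb P}(\delta_n)$ uniformly. In general, Lemma A.1(ii) gives
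$$\mu^{1/2}\ge c\Delta^{1/2}-C\|\hat\theta-\theta_0\|-Cr_n^{1/2},$$
and $r_n\le\delta_n$.

Reject when $\hat Q$ exceeds a large multiple of $\delta_n$, and take $C_\alpha$ much larger than that multiple. Chebyshev's inequality then bounds both error probabilities by $\alpha/2$. ■
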